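# Every Additive Semigroup Is the Channel Set of a Passivity-Index Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input-output transformations change the passivity indices of a system, and one transformation must often serve several modes of operation. The data of this problem, the given and desired scalar indices of each mode, do not involve the number of channels. We ask for which numbers of channels the problem is solvable. Allowing indices of either sign, we show that every set of positive integers closed under addition occurs, with finitely many modes and rational indices. If the transformation must also preserve storage functions, these are exactly the sets that occur. The proof uses scalar sector conditions to force a prescribed block structure on the transformation. As an application, we show that solvability for some number of channels is undecidable.

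## 1. Introduction

Passivity indices summarize a dynamical system by two numbers, however many inputs and outputs it has. They can be modified by a static input-output (I/O) transformation [Xia et al., 2018; Sharf, Jain and Zelazo, 2019]. Sharf and Zelazo [2019] described all transformations that turn given indices into desired ones. They then considered transformations serving several modes at once, such as fault modes or equilibria, each with its own given and desired indices.

For SISO systems, the resulting constraints are linear up to a choice of signs. For systems with $d$ channels they are non-convex matrix inequalities, and Sharf and Zelazo suggested the tractable restriction of applying one SISO transformation to every channel. This loses no feasibility for a single mode. Since the data are scalar, one might expect the same for several modes.

In this paper we show that feasibility can depend on $d$ arithmetically. There is a list of indices for which a transformation exists exactly when $d$ is even. For another list, one exists exactly when $d$ is a sum of sixes, nines and twenties, so that 42 and 44 channels are feasible and 43 are not. Every set closed under addition occurs, and for storage-preserving transformations this is a complete characterization (Theorem 5.1). Moreover, no algorithm decides whether some $d$ is feasible (Theorem 6.2). As in the formulation of Sharf and Zelazo, the desired indices may have either sign, and our constructions use this freedom.

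The closest earlier result is the feasibility condition of [Sharf and Zelazo, 2019, Section 5.1], which treats each $d$ separately. We know of no earlier study of its dependence on $d$. Ru et al. [2026] build coupling between channels into matrix-valued indices, whereas here all indices are scalar. Scalar parameters are known to constrain matrix sizes in other problems, notably for sums of projections [Kruglyak et al., 2002]. Our undecidability theorem relies on MIP\*=RE [Ji et al., 2020], in the form given by Bowen et al. [2025].

Section 2 formulates the problem, and Section 3 studies a normal form for transformations. Section 4 contains the main construction. Section 5 derives the characterization, and Section 6 applies the construction to decidability.

*Notation.* We write $\mathbb N=\{1,2,\dots\}$. Norms are Euclidean or operator norms, and $\ge$ between symmetric matrices is the semidefinite order. A scalar added to a matrix stands for that multiple of the identity. The symmetric part of $G$ is $G^s$. Subscripts denote blocks with respect to orthogonal decompositions, whose summands may be zero.

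## 2. Background and Problem Formulation

A *form* is an expression
$$f(u,y)=\alpha\|u\|^2+\beta u^\top y+\gamma\|y\|^2,\qquad \beta^2>4\alpha\gamma .$$
It can be evaluated on $\mathbb R^d\times\mathbb R^d$ for every $d$. The forms with $\beta=1$ are
$$\varphi_{\rho,\nu}(u,y)=u^\top y-\rho\|y\|^2-\nu\|u\|^2,\qquad \rho\nu<1/4 .$$
A system is *I/O $(\rho,\nu)$-passive* if it has a storage function $S$ with $\dot S\le\varphi_{\rho,\nu}(u,y)$ along trajectories. A matrix $T\in GL_{2d}(\mathbb R)$ defines a new input and output by $(\tilde u,\tilde y)=T(u,y)$.

**Definition 2.1.** A *specification* $\mathcal S$ is a finite list of *modes* $(\varphi_k,\varphi_k^\star)=(\varphi_{\rho_k,\nu_k},\varphi_{\rho_k^\star,\nu_k^\star})$. It is *rational* if all its indices are rational. A matrix $T\in GL_{2d}(\mathbb R)$ is *admissible* if there are $\lambda_k>0$ such that
$$\varphi_k^\star\circ T\ge\lambda_k\varphi_k\quad\text{on }\mathbb R^{2d},\text{ for all }k. \tag{1}$$
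It is *storage-preserving* if (1) holds with all $\lambda_k=1$.

By the S-lemma, (1) says that $T$ maps each cone $\{\varphi_k\ge0\}$ into $\{\varphi_k^\star\ge0\}$ [Sharf and Zelazo, 2019, Sections 4 and 5.1]. A storage function $S$ of mode $k$ becomes $\lambda_kS$. Storage preservation thus guarantees that a common storage function remains common, which matters when the modes switch.

**Problem 2.1.** Let $\mathcal D(\mathcal S)$ be the set of $d\in\mathbb N$ for which an admissible $T$ exists. Define $\mathcal D_{\rm sp}(\mathcal S)\subseteq\mathcal D(\mathcal S)$ likewise for storage-preserving $T$. Which sets arise as these *channel sets*?

**Proposition 2.1.** *The set $\mathcal D_{\rm sp}(\mathcal S)$ is closed under addition, and $\mathcal D(\mathcal S)$ is closed under taking multiples.*

*Proof.* Apply transformations with the same multipliers $\lambda_k$ to disjoint groups of channels, and add the inequalities (1). ∎

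The next proposition explains why simple examples show no dependence on $d$. It applies, for instance, when all modes have the same desired indices.

**Proposition 2.2.** *Suppose that one of the families $\{\varphi_k\}$, $\{\varphi_k^\star\}$ is (a) simultaneously negative at some point of $\mathbb R^2$, and (b) simultaneously positive at another. Then $\mathcal D(\mathcal S)$ is empty or equals $\mathbb N$.*

*Proof.* We have
$$\varphi_{\rho,\nu}(\|u\|,-\|y\|)\le\varphi_{\rho,\nu}(u,y)\le\varphi_{\rho,\nu}(\|u\|,\|y\|),$$
so each of (a), (b) holds in $\mathbb R^{2d}$ exactly when it holds in $\mathbb R^2$. If (1) holds for some $d$, it follows that $\{\varphi_k\}$ satisfies (a) at some $p\in\mathbb R^2$, and $\{\varphi_k^\star\}$ satisfies (b) at some $q\in\mathbb R^2$. A rank-one matrix with kernel $\mathbb Rp$ and range $\mathbb Rq$ maps the unit vectors of each $\{\varphi_k\ge0\}$ into $\{\varphi_k^\star>0\}$. By compactness, so does a nearby invertible matrix. Thus $1\in\mathcal D(\mathcal S)$, and Proposition 2.1 applies. ∎

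## 3. Transformations in Normal Form

We first work with arbitrary forms, and return to $\beta=1$ in Section 4. A *requirement* is a pair of forms $(f,g)$. An invertible $T$ *meets* it if $f\ge0$ implies $g\circ T\ge0$, and *meets it strongly* if $g\circ T\ge f$.

For a positive-definite matrix $M$ and a square matrix $G$, define $T_{M,G}$ by
$$\tilde u=M^{-1/2}u,\qquad \tilde y=G\tilde u+M^{1/2}y .$$
It maps the relation $y=su$ to $\tilde y=(G+sM)\tilde u$. Two requirements force this form.

**Proposition 3.1.** *Let $L_++L_->0$, and suppose that $T$ meets both requirements*
$$\big(\pm u^\top y-L\|u\|^2,\ \ \pm u^\top y-L_\pm\|u\|^2\big). \tag{2}$$
*Then some $T_{M,G}$ of the same size meets exactly the same requirements as $T$.*

*Proof.* Both source forms vanish at $(0,y)$. Adding the two target inequalities gives $\tilde u=0$ there, so $T_{12}=0$.

If $u^\top y>0$, apply the first requirement to $(u,ry)$ and let $r\to\infty$. This gives $u^\top T_{11}^\top T_{22}y\ge0$. Hence $T_{11}^\top T_{22}y$ is a non-negative multiple of $y$ for every $y$. By invertibility, $T_{11}^\top T_{22}$ is a positive scalar.

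Scaling $T$, or multiplying it on the right by $\operatorname{diag}(O,O)$ with $O$ orthogonal, does not change the requirements it meets. We can therefore make this scalar equal to $1$ and make $T_{11}$ positive-definite. ∎

For $z_1<z_2$, the sector $[z_1,z_2]$ is described by the form
$$q_{z_1,z_2}(u,y)=\frac{(y-z_1u)^\top(z_2u-y)}{z_2-z_1}.$$

**Proposition 3.2.** *Let $z_1<z_2$, $w_1<w_2$ and $\sigma=\pm1$. Consider the requirement $(\sigma q_{z_1,z_2},\sigma q_{w_1,w_2})$, and put*
$$K=G-G^s,\qquad A=\sigma(G^s+z_1M-w_1),\qquad B=\sigma(w_2-G^s-z_2M).$$

*i) If $2|\xi^\top K\chi|\le\xi^\top B\xi+\chi^\top A\chi$ for all $\xi,\chi$, then $T_{M,G}$ meets the requirement strongly.*

*ii) If $T_{M,G}$ meets the requirement, then $A,B\ge0$, and every $M$-invariant subspace $X$ satisfies*
$$\|K_{XX^\perp}\|^2\le\|B_{XX}\|\,\|A\|,\qquad \|K_{XX}\|^2\le\|M\|\,\|M^{-1}\|\,\|B_{XX}\|\,\|A_{XX}\| .$$

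*Proof.* Put $F_k=G+z_kM$, $\Delta_z=z_2-z_1$ and $\Delta_w=w_2-w_1$. Define
$$Q(\xi,\chi)=\sigma(\xi^\top B\xi+\chi^\top A\chi)-2\xi^\top K\chi .$$
Expansion shows that
$$Q(\xi,\chi)=(\xi-\chi)^\top\big[(w_2-F_2)\xi+(w_1-F_1)\chi\big]+\xi^\top(\Delta_w-\Delta_zM)\chi. \tag{3}$$
Introduce two systems of coordinates on $\mathbb R^{2d}$:
$$\begin{aligned}u&=M^{1/2}(\xi+\chi), & y&=M^{1/2}(z_2\xi+z_1\chi),\\ \tilde u&=\xi'+\chi', & \tilde y&=w_2\xi'+w_1\chi'.\end{aligned}$$
Then $\tilde y=F_2\xi+F_1\chi$, and $e:=\xi'-\xi=\chi-\chi'$. Moreover,
$$q:=q_{z_1,z_2}(u,y)=\Delta_z\xi^\top M\chi,\qquad \tilde q:=q_{w_1,w_2}(\tilde u,\tilde y)=\Delta_w\xi'^\top\chi'.$$
The bracket in (3) equals $-\Delta_we$ at $(\xi,\chi)$, and $-\Delta_zMe$ at $(\xi',\chi')$. Substitution gives
$$\tilde q-q=Q(\xi,\chi)-\Delta_w\|e\|^2=Q(\xi',\chi')+\Delta_z e^\top Me. \tag{4}$$
The hypothesis of i) gives $\sigma Q\ge0$, so (4) yields $\sigma(\tilde q-q)\ge0$.

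For ii), first let $\sigma=1$. Then $q=0$ implies $\tilde q\ge0$, so $Q(\xi,\chi)\ge0$ whenever $\xi^\top M\chi=0$. Now let $\sigma=-1$. Then $\tilde q>0$ implies $q>0$, and by continuity $\tilde q=0$ implies $q\ge0$. So $Q(\xi',\chi')\le0$ whenever $\xi'^\top\chi'=0$.

In both cases, scaling the two vectors separately gives $A,B\ge0$ and
$$|\xi^\top K\chi|^2\le(\xi^\top B\xi)(\chi^\top A\chi)$$
for orthogonal pairs. Here orthogonality refers to the inner product of $M$ if $\sigma=1$, and to the standard one if $\sigma=-1$.

Taking $\xi\in X$ and $\chi\in X^\perp$ proves the first bound. For $\xi,\chi\in X$, orthogonalize $\chi$ against $\xi$. This preserves $\xi^\top K\chi$, as $K$ is skew-symmetric, and multiplies $\|\chi\|^2$ by at most $\|M\|\|M^{-1}\|$. The second bound follows. ∎

## 4. Encoding Block Matrices in Passivity Indices

**Definition 4.1.** A *pattern* is a bipartite graph with vertex set $I\sqcup J=\{1,\dots,n\}$, edge set $\mathcal E\subseteq I\times J$, and rational edge weights $p_{ij}\in(0,1]$. For $\delta\ge0$, a *$\delta$-realization of size $d\in\mathbb N$* is an orthogonal decomposition $\mathbb R^d=\bigoplus_vH_v$, together with a linear map $W$ from $H_J=\bigoplus_{j\in J}H_j$ to $H_I=\bigoplus_{i\in I}H_i$, such that $\|W\|\le1+\delta$ and
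$$W_{ij}W_{ij}^\top\ge p_{ij}-\delta,\qquad W_{ij}^\top W_{ij}\ge p_{ij}-\delta\qquad\text{for all }(i,j)\in\mathcal E .$$

We build a specification whose admissible transformations contain realizations of a given pattern. The spaces $H_v$ will be spectral subspaces of $M$, and $W$ will be a rescaled block of the skew-symmetric part of $G$.

### 4.1 The construction

Let $\varepsilon>0$ be a small rational number, and put $t=\varepsilon^2$ and $c=\varepsilon^3$. In this section, the constants in $O(\cdot)$ and the threshold for "small" depend only on $n$, and are computable from it. In particular, they do not depend on $d$.

Attach to each vertex a line $\ell_v(s)=h_v+m_vs$ and a sign $\sigma_v$, where
$$(h_v,m_v,\sigma_v)=\begin{cases}(6,\ 3-v\varepsilon,\ +1),&v\in I,\\ (4,\ 1+v\varepsilon,\ -1),&v\in J.\end{cases}$$
A *test* is a triple $(s,w,R)$, intended to impose
$$\|(G+sM-w)x\|\ge R\|x\|\qquad\text{for all }x. \tag{5}$$
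We use the following tests. All have $s>-3$, $w>0$ and $R>0$, with $s,w,R^2$ rational.

| Test | One for each | $s$ | $w$ | $R$ |
|---|---|---|---|---|
| slope | consecutive $m<m'$ in $\{0,4,m_1,\dots,m_n\}$ | $c^{-5}$ | $s(m+m')/2$ | $s(m'-m)/2-8$ |
| position | vertex $v$ | $c^{-3}$ | $\ell_v(s)-\sigma_v(R+2c^2)$ | $c^{-2}$ |
| norm | (one test) | $0$ | $5$ | $1-c-c^2$ |
| edge | $(i,j)\in\mathcal E$ | $-2/(m_i-m_j)$ | $\ell_i(s)-t$ | $\sqrt{t^2+c^2(p_{ij}-10\varepsilon)}$ |

In an edge test, $\ell_i(s)=\ell_j(s)$ and $|s|\ge1$. Comparing each other line with $\ell_i$ or $\ell_j$, according to its class, gives
$$|\ell_v(s)-\ell_i(s)|\ge\varepsilon\qquad(v\ne i,j). \tag{6}$$

For a large integer $L$, take the following $2n+|\mathcal E|+6$ requirements.

- **(R1)** The two requirements (2), with $L_\pm=1\pm\frac12(L+1+3/L)$.
- **(R2)** The requirements $(q_{-4,0},\ q_{w_+,6+c^2})$ and $(-q_{-8,0},\ -q_{w_-,4-c^2})$.
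- **(R3)** For each test, with its own number $\Lambda>0$, the requirement
$$\Big(\Lambda\big(L^{-2}\|u\|^2-\|y-su\|^2\big),\ \ \|y-wu\|^2-R^2\|u\|^2\Big).$$

We choose $w_\pm$ and the numbers $\Lambda$ so that the requirements can be converted into modes. Define
$$P(u,y)=(u-y/L,\ y-3u),\qquad P_\star(u,y)=(u-y/L,\ -y).$$
If $f$ has coefficients $(\alpha,\beta,\gamma)$, the coefficients of $u^\top y$ in $f\circ P$ and $f\circ P_\star$ are, respectively,
$$\kappa(f)=(1+3/L)\beta-6\gamma-2\alpha/L,\qquad \kappa_\star(f)=-\beta-2\alpha/L .$$
We arrange that every requirement $(f,g)$ satisfies
$$\kappa(f)=L\kappa_\star(g)>0. \tag{7}$$

For (R1), both sides equal $2\pm(1+3/L)$.

For (R2), $\kappa(f)$ tends to $1/2$ and $1/4$, respectively, as $L\to\infty$. Also,
$$\kappa_\star(q_{w_1,w_2})=\frac{2w_1w_2/L-w_1-w_2}{w_2-w_1}.$$
Thus (7) is a linear equation for $w_1$, whose rational solution tends to $-w_2$. This defines $w_\pm$, and for large $L$,
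$$|w_++6|\le\varepsilon,\qquad|w_-+4|\le\varepsilon. \tag{8}$$

For (R3), $\kappa(f)/\Lambda\to2s+6$ and $\kappa_\star(g)\to2w$. So (7) determines a rational $\Lambda$ with $\Lambda/L\to w/(s+3)>0$. For large $L$, therefore,
$$\Lambda\,(c^4-3\Lambda/L^2)\ge4(7+3|s|+w)^2. \tag{9}$$

Fix $L\ge20$ satisfying (7)–(9). It can be found by search.

### 4.2 From realizations to transformations

**Proposition 4.1.** *If the pattern has a $0$-realization of size $d$, then some $T_{M,G}\in GL_{2d}(\mathbb R)$ meets (R1)–(R3) strongly.*

*Proof.* On $H_I\oplus H_J$, take
$$M=\bigoplus_vm_v,\qquad G=\bigoplus_vh_v+cK_0,\qquad K_0=\begin{bmatrix}0&W\\-W^\top&0\end{bmatrix}.$$
Then $1\le M\le3$, $\|K_0\|\le1$ and $\|G\|\le7$. Write $T=T_{M,G}$ and $x=\tilde u$.

For (R1), we have $g\circ T-f=x^\top(LM\pm G-L_\pm)x$, which is non-negative since $L\ge20$.

For (R2), use Proposition 3.2 i). In the first requirement, (8) gives $A\ge\varepsilon$ and $B=c^2$ on $H_I$, and $A,B\ge1$ on $H_J$. Both matrices are block-diagonal, and $c^2\le\varepsilon$. Hence
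$$2c|\xi^\top K_0\chi|\le2c\|\xi_I\|\|\chi_J\|+2c\|\xi_J\|\|\chi_I\|\le\xi^\top B\xi+\chi^\top A\chi .$$
In the second requirement, the same bounds hold with $I$ and $J$ exchanged.

For (R3), put $N=G+sM-w$. It suffices to show that
$$\|Nx\|^2\ge R^2+c^4\qquad\text{for all unit vectors }x. \tag{10}$$
Indeed, with $e=y-su$ we have $\tilde y-w\tilde u=Nx+M^{1/2}e$, so (10) gives
$$g\circ T-f\ge(c^4-3\Lambda/L^2)\|x\|^2-4\|N\|\|x\|\|e\|+\Lambda\|e\|^2 .$$
This is non-negative by (9).

To prove (10), write $N=D+cK_0$ with $D=\bigoplus_v(\ell_v(s)-w)$, and let $\|x\|=1$.

*Slope tests.* Here $\|Nx\|\ge s(m'-m)/2-7=R+1$.

*Norm test.* Here $\|Nx\|\ge1-c=R+c^2$.

*Position tests.* We have $|D|=R+2c^2$ on $H_v$. On $H_v^\perp$ we have $|D|\ge R+2$, since $\varepsilon s=\varepsilon^{-2}R$. Write $x=x_v+x'$ accordingly. The $(v,v)$ block of $K_0$ vanishes, so
$$\begin{aligned}\|Nx\|&\ge x^\top\operatorname{sign}(D)Nx\\&\ge(R+2c^2)\|x_v\|^2+(R+2-c)\|x'\|^2-2c\|x_v\|\|x'\|\ \ge\ R+c^2 .\end{aligned}$$

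*Edge tests.* Write $x=x_1+x_2$, with $x_1\in H_i\oplus H_j$ and $x_2$ orthogonal to this space. Put $z=(D-t)x$ and $r=z+cK_0x$, so that $Nx=tx+r$. The vector $z$ is orthogonal to $H_i\oplus H_j$, and (6) gives $\|x_2\|\le\|z\|/\varepsilon$. Since $x^\top r=x_2^\top z$ and $\|z\|\le\|r\|+c$,
$$\|Nx\|^2\ge t^2-2\varepsilon\|z\|^2+\|r\|^2\ge t^2+(1-4\varepsilon)\|r\|^2-4\varepsilon c^2 .$$
If $\|r\|<c$, then $\|x_2\|\le2\varepsilon^2$, and projecting $r$ onto $H_i\oplus H_j$ gives
$$\|r\|\ge c\big(\sqrt{p_{ij}}\,\|x_1\|-\|x_2\|\big)\ge c\big(\sqrt{p_{ij}}-4\varepsilon^2\big).$$
Thus $\|r\|^2\ge c^2(p_{ij}-8\varepsilon^2)$, which also holds if $\|r\|\ge c$. It follows that $\|Nx\|^2\ge t^2+c^2(p_{ij}-9\varepsilon)\ge R^2+c^4$. ∎

### 4.3 From transformations to realizations

**Proposition 4.2.** *If some $T\in GL_{2d}(\mathbb R)$ meets (R1)–(R3), then the pattern has an $O(\varepsilon)$-realization of size $d$.*

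*Proof.* By Proposition 3.1, we may assume $T=T_{M,G}$. Taking $y=su$ in (R3) gives (5) for every test. Taking $y=0$ in the first requirement of (R2) gives $\|G\|\le7$. By Proposition 3.2 ii), the following matrices are positive semi-definite:
$$\begin{aligned}A^+&=G^s-4M-w_+, & B^+&=6+c^2-G^s,\\ A^-&=w_--G^s+8M, & B^-&=G^s-4+c^2.\end{aligned}$$
Adding the two matrices in each row shows that $1-O(\varepsilon)\le M\le3+O(\varepsilon)$.

*Step 1: the decomposition.* Suppose that an eigenvalue of $M$ lies between consecutive slopes $m<m'$. Applying that slope test to an eigenvector shows that the eigenvalue is within $15c^5$ of $m$ or $m'$. Hence every eigenvalue is within $15c^5$ of a unique $m_v$. Let $H_v$ be the corresponding spectral subspace. Then
$$M=\bigoplus_vm_v+O(c^5).$$
Put $E=G-\bigoplus_vh_v=E^s+K$, where $K$ is the skew-symmetric part of $G$. Note that $E=O(1)$.

*Step 2: the symmetric part.* Apply the position test of $v$ to a unit vector $x\in H_v$. It gives
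$$\|\sigma_vRx+Ex\|\ge R-O(c^2),\qquad R=c^{-2}.$$
Squaring and dividing by $2R$ yields $\sigma_vE^s_{vv}\ge-O(c^2)$.

The positive semi-definite matrix $B^+_{II}=c^2-E^s_{II}$ therefore has diagonal blocks of norm $O(c^2)$. Its norm is at most the sum of their norms, so $B^+_{II}=O(c^2)$. In the same way, $B^-_{JJ}=O(c^2)$. Since $\|B^+_{IJ}\|^2\le\|B^+_{II}\|\|B^+_{JJ}\|$, we obtain
$$E^s_{II},\,E^s_{JJ}=O(c^2),\qquad E^s_{IJ}=O(c). \tag{11}$$

*Step 3: the skew-symmetric part.* By Step 1, (8) and (11), both $A^+_{II}$ and $A^-_{JJ}$ are $O(\varepsilon)$. Apply Proposition 3.2 ii) to the first requirement of (R2) with $X=H_I$, and to the second with $X=H_J$. This gives
$$K_{II},\,K_{JJ}=O(c\sqrt\varepsilon),\qquad K_{IJ}=O(c). \tag{12}$$
In particular, $E=O(c)$. Define $W=K_{IJ}/c$.

*Step 4: the norm of $W$.* Let $\Sigma=\bigoplus_v\sigma_v$, so that $G-5=\Sigma+E$. For unit $x$, squaring the norm test gives $x^\top\Sigma Ex\ge-c-O(c^2)$. By (11),
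$$x^\top\Sigma Ex=2x_I^\top K_{IJ}x_J+O(c^2).$$
Minimizing over $x$ gives $\|W\|\le1+O(c)$.

*Step 5: the edges.* Fix an edge $(i,j)$. Let the subscripts $1$ and $2$ refer to $H_i\oplus H_j$ and its orthogonal complement. For the matrix $N=G+sM-w$ of the edge test, (6) and the preceding steps give
$$N_{11}=t+E_{11}+O(c^5),\qquad N_{12},N_{21}=O(c),\qquad N_{22}^{-1}=O(1/\varepsilon).$$
For a unit vector $x_1$, apply (5) to $(x_1,-N_{22}^{-1}N_{21}x_1)$. We get $\|(t+E_{11})x_1\|\ge R-O(c^2/\varepsilon)$. As $R=O(\varepsilon^2)$, squaring gives
$$2tE^s_{11}+E_{11}^\top E_{11}\ge c^2\big(p_{ij}-O(\varepsilon)\big). \tag{13}$$
Hence $E^s_{11}\ge-O(c^2/t)=-O(c\varepsilon)$. The two diagonal blocks of $E^s_{11}$ are $O(c^2)$, so its off-diagonal block is $O(c\varepsilon)$. Therefore
$$E_{ij}=cW_{ij}+O(c\varepsilon),\qquad E_{ji}=-cW_{ij}^\top+O(c\varepsilon).$$

Now compress (13) to $H_j$. By (11) and (12), the terms $2tE^s_{jj}$ and $E_{jj}^\top E_{jj}$ are $O(c^2\varepsilon)$. Thus $W_{ij}^\top W_{ij}\ge p_{ij}-O(\varepsilon)$. Compressing to $H_i$ gives $W_{ij}W_{ij}^\top\ge p_{ij}-O(\varepsilon)$. ∎

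Together, the two propositions give the following theorem.

**Theorem 4.1.** *Given a pattern and a rational $\delta>0$, one can compute a rational specification $\mathcal S$ with $2n+|\mathcal E|+6$ modes such that, for every $d\in\mathbb N$:*

*i) if the pattern has a $0$-realization of size $d$, then $d\in\mathcal D_{\rm sp}(\mathcal S)$;*

*ii) if $d\in\mathcal D(\mathcal S)$, then the pattern has a $\delta$-realization of size $d$.*

*Proof.* Choose $\varepsilon$ small enough that the error in Proposition 4.2 is at most $\delta$. To each requirement $(f,g)$ associate the mode
$$\varphi=\frac{f\circ P}{\kappa(f)},\qquad\varphi^\star=\frac{g\circ P_\star}{\kappa_\star(g)} .$$
These are rational forms with $\beta=1$, so they define valid passivity indices.

If $T$ meets all requirements strongly, then $L^{-1/2}P_\star^{-1}TP$ is storage-preserving by (7). If $T'$ is admissible, then $P_\star T'P^{-1}$ meets all requirements. Now apply Propositions 4.1 and 4.2. ∎

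## 5. A Characterization of All Storage-Preserving Channel Sets

**Theorem 5.1.** *For a set $\mathcal N\subseteq\mathbb N$, the following are equivalent:*

*i) $\mathcal N$ is closed under addition;*

*ii) $\mathcal N=\mathcal D_{\rm sp}(\mathcal S)$ for some specification $\mathcal S$;*

*iii) $\mathcal N=\mathcal D_{\rm sp}(\mathcal S)=\mathcal D(\mathcal S)$ for some rational specification $\mathcal S$.*

*If $\mathcal N$ is generated by $n_1,\dots,n_r$, then $3(n_1+\dots+n_r)+5$ modes suffice in iii).*

*Proof.* Clearly iii) implies ii), and ii) implies i) by Proposition 2.1. Assume i).

If $\mathcal N$ is empty, take the modes $(\varphi_{-2,0},\varphi_{0,0})$ and $(\varphi_{0,-2},\varphi_{0,0})$. The two given forms have a non-negative sum, so their cones cover $\mathbb R^{2d}$. No invertible matrix maps both cones into $\{\varphi_{0,0}\ge0\}$.

Otherwise $\mathcal N$ is finitely generated: it is generated by any one element together with its least elements in the residue classes modulo that element. Let $n_1,\dots,n_r$ be generators and $n=\sum_kn_k$. Take as pattern a disjoint union of stars, where the $k$-th star has its center in $I$ and $n_k-1$ leaves in $J$. Give every edge the weight $1/n$, and apply Theorem 4.1 with $\delta=1/(2n)$. The number of modes is $3n-r+6$.

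If $d=\sum_ka_kn_k\in\mathcal N$, put $H_v=\mathbb R^{a_k}$ on the $k$-th star. Let $W_{ij}$ be $n^{-1/2}$ times the identity on edges, and zero elsewhere. This is a $0$-realization, so $\mathcal N\subseteq\mathcal D_{\rm sp}(\mathcal S)$.

Conversely, every edge block of a $\delta$-realization is both injective and surjective. So $\dim H_v$ is constant on each star, and the size belongs to $\mathcal N$. Thus $\mathcal D(\mathcal S)\subseteq\mathcal N$. ∎

**Example 5.1.** For each $n\ge2$, some specification with $3n+5$ modes is solvable exactly when $n$ divides $d$. For $d=n$, no admissible transformation acts separately on two groups of channels, since each part would be admissible with fewer channels. In particular, the restriction to matrices $T_1\otimes{\rm Id}_d$ in [Sharf and Zelazo, 2019, Section 5.3] can make a feasible problem with several modes infeasible. So can a restriction to groups of channels of any fixed size.

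## 6. Application: Undecidability

Theorem 5.1 uses only the dimensions of the spaces $H_v$. We now use the matrix $W$ as well.

A *game* consists of finite sets of questions and answers, a distribution $\mu$ on question pairs $(x,y)$, and a set of losing quadruples $(x,y,a,b)$. A *synchronous strategy* is a family of orthogonal projections $P_{xa}$ on some $\mathbb C^m$, $m\ge1$, with $\sum_aP_{xa}=1$ for each $x$. Its losing probability is
$$\sum_{(x,y,a,b)\text{ losing}}\mu(x,y)\,\tfrac1m\operatorname{tr}(P_{xa}P_{yb}).$$

**Theorem 6.1** ([Ji et al., 2020]; see [Bowen et al., 2025, Theorem 1.1]). *From a Turing machine one can compute a game with the following properties. If the machine halts, some synchronous strategy has losing probability $0$. Otherwise, every synchronous strategy has losing probability at least $1/2$.*

We pass from games to patterns through an intermediate object. Constants in $O(\cdot)$ are now computable from the finite data at hand, and do not depend on matrix sizes.

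**Definition 6.1.** A *row system* consists of finite sets $I$ of rows and $J_0$ of columns, non-empty supports $J_i\subseteq J_0$ for $i\in I$, and a set of *marked* pairs of distinct rows. At least one row has full support. A *$\gamma$-solution* is a family of orthogonal matrices $U_{ij}$, $j\in J_i$, of a common positive size, such that
$$X_{ii'}:=\sum_{j\in J_i\cap J_{i'}}U_{ij}U_{i'j}^\top$$
has norm at most $\gamma$ for every marked pair.

**Proposition 6.1.** *From a row system one can compute a pattern such that a $0$-solution yields a $0$-realization and, for small $\delta$, a $\delta$-realization yields an $O(\sqrt\delta)$-solution.*

*Proof.* Let $q=|J_0|$ and $\theta=1/(2q|I|)$. Join each row to its support by edges of weight $\theta$. For each unmarked pair, add two new columns, each joined to both rows with weight $q\theta$. The weights at each row now sum to less than $1$. Add one more column for each row to make the sum exactly $1$. The resulting graph is connected.

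Take a $0$-solution. Every square contraction is the average of two complex unitaries, as one sees by writing its singular values as cosines. For an unmarked pair $\{i,i'\}$, choose unitaries with $Y_1+Y_2=-X_{ii'}/q$. In its two new columns, put $Y_1,Y_2$ in row $i$ and identities in row $i'$. Put identities on the remaining new edges.

Multiply each edge entry by $\sqrt{p_{ij}}$, and put zeros off the edges. The resulting matrix satisfies $WW^*=1$. Viewed as a real matrix, it is a $0$-realization.

Conversely, take a $\delta$-realization with $\delta<\min p_{ij}$. By connectedness, all $H_v$ have the same positive dimension. In each row, $\sum_jW_{ij}W_{ij}^\top\le(1+\delta)^2$, while the edge terms alone are bounded below by numbers summing to $1-O(\delta)$. Thus $W_{ij}W_{ij}^\top=p_{ij}+O(\delta)$ on edges, and $W_{ij}=O(\sqrt\delta)$ elsewhere. Polar decomposition gives $W_{ij}=\sqrt{p_{ij}}\,U_{ij}+O(\delta)$ on edges, with $U_{ij}$ orthogonal.

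The positive semi-definite matrix $(1+\delta)^2-WW^\top$ has diagonal blocks $O(\delta)$, so all its blocks are $O(\delta)$. A marked pair shares no new column, so $\theta X_{ii'}=O(\sqrt\delta)$. ∎

**Proposition 6.2.** *Consider finitely many linear relations with integer coefficients among the identity $g_0$ and unknowns $g_1,\dots,g_r$. One can compute a row system with the following properties. Symmetric orthogonal matrices satisfying the relations yield a $0$-solution. For small $\gamma$, a $\gamma$-solution yields symmetric orthogonal matrices satisfying them up to $O(\gamma)$.*

*Proof.* Start with columns $0,\dots,r$ and three rows $\mathsf o,\mathsf a,\mathsf b$. These rows are supported on all columns, including those added below. Multiplying a column on the right by an orthogonal matrix does not change any $X_{ii'}$. So we may normalize every solution to have $U_{\mathsf oj}=1$ for all $j$.

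We use three devices. Each enforces its equation up to $O(\gamma)$, and its new entries can be chosen without error when the equation holds exactly.

*Ties.* Given two rows $i,i'$ and two columns $j,k$ in both supports, add a row with support $\{j,k\}$, and mark its pairs with $i$ and $i'$. If its entries are $V_j,V_k$, the two conditions read
$$U_{ij}^\top U_{ik}=-V_j^\top V_k=U_{i'j}^\top U_{i'k}.$$

*Sums.* Given $i\in\{\mathsf a,\mathsf b\}$ and a non-empty set $J'$ of columns, add a row with support $J'$. Tie it to $\mathsf o$ at every pair of its columns, which makes its entries equal. Mark its pair with $i$. This enforces $\sum_{j\in J'}U_{ij}=0$.

*Integer relations.* A two-term sum places the negative of an entry in a new column, and repeating this makes a copy. Summing suitable copies and negatives enforces any homogeneous integer relation within row $\mathsf a$, or within row $\mathsf b$.

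Impose the given relations on $U_{\mathsf a0},\dots,U_{\mathsf ar}$. For each $k\ge1$, add columns $k',k''$ and impose
$$U_{\mathsf ak'}=U_{\mathsf a0},\quad U_{\mathsf ak''}=U_{\mathsf ak},\quad U_{\mathsf bk'}=U_{\mathsf bk},\quad U_{\mathsf bk''}=U_{\mathsf b0}.$$
Finally, tie $\mathsf a$ to $\mathsf b$ at $(0,k)$ and at $(k',k'')$.

Symmetric orthogonal solutions of the relations extend to a $0$-solution with $U_{\mathsf ak}=U_{\mathsf bk}=g_k$. Conversely, given a $\gamma$-solution, put $g_k=U_{\mathsf a0}^\top U_{\mathsf ak}$. Up to $O(\gamma)$, these matrices satisfy the relations, and the last two ties give
$$g_k=U_{\mathsf b0}^\top U_{\mathsf bk},\qquad g_k=U_{\mathsf bk}^\top U_{\mathsf b0}.$$
So $g_k-g_k^\top=O(\gamma)$. Replacing the eigenvalues of $g_k^s$ by their signs gives a symmetric orthogonal matrix within $O(\gamma)$ of $g_k$. ∎

**Theorem 6.2.** *From a Turing machine one can compute a rational specification $\mathcal S$ such that $\mathcal D_{\rm sp}(\mathcal S)\neq\emptyset$ if the machine halts, and $\mathcal D(\mathcal S)=\emptyset$ otherwise. Hence non-emptiness of either channel set is undecidable.*

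*Proof.* Take the game of Theorem 6.1. We use the standard description of perfect strategies by orthogonality relations. Introduce unknown projections $P_{xa}$, and one more, $P_e$, for each losing quadruple $e=(x,y,a,b)$ with $\mu(x,y)>0$. Impose
$$\sum_aP_{xa}=1,\qquad P_{xa}+P_{yb}+P_e=1. \tag{14}$$
Under the substitution $P=(1+g)/2$, these become integer relations among symmetric orthogonal matrices. Apply Proposition 6.2, Proposition 6.1 and Theorem 4.1, with $\delta$ chosen below.

If the machine halts, some strategy has $\operatorname{tr}(P_{xa}P_{yb})=0$, and hence $P_{xa}P_{yb}=0$, for every such $e$. This solves (14) over $\mathbb C$, and over $\mathbb R$ after doubling the size. Thus $\mathcal D_{\rm sp}(\mathcal S)\neq\emptyset$.

Conversely, suppose that $\mathcal D(\mathcal S)\neq\emptyset$. We obtain real projections satisfying (14) up to an error $\gamma=O(\sqrt\delta)$. Whenever projections satisfy $\|\sum_kP_k-1\|\le\gamma$, we have, for $a\ne b$,
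$$\|P_aP_b\|^2=\|P_aP_bP_a\|\le\Big\|P_a\Big(\sum_kP_k-1\Big)P_a\Big\|\le\gamma. \tag{15}$$

For each $x$, let $V:\bigoplus_a\operatorname{ran}P_{xa}\to\mathbb R^m$ be the summation map, where $m$ is the size of the projections. By (14) and (15), $VV^\top=1+O(\gamma)$ and $V^\top V=1+O(\sqrt\gamma)$. So $V$ is invertible and lies within $O(\gamma)$ of its orthogonal polar factor. Conjugating the coordinate projections by this factor gives projections $P_{xa}+O(\gamma)$ that sum exactly to $1$.

By (15), applied to the second relation in (14), this strategy loses with probability $O(\delta^{1/4})$. The constant is computable from the game, so we can choose $\delta$ in advance to make this probability less than $1/2$. The machine then halts. ∎

**Remark 6.1.** For fixed $d$, membership in either channel set of a rational specification is decidable by Tarski's theorem. Consequently, no computable function of the number of modes bounds the smallest feasible $d$ over all solvable rational specifications.

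## 7. Conclusions

Scalar passivity indices can constrain the number of channels of a transformation that serves several modes. For storage-preserving transformations, the possible channel sets are exactly the subsets of $\mathbb N$ closed under addition. All of them also occur without storage preservation, and non-emptiness is undecidable in both settings.

Two questions remain open here. We have not shown that $\mathcal D(\mathcal S)$ is always closed under addition, since two admissible transformations may need different multipliers. We also do not know which channel sets occur when all desired indices are non-negative.
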